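# WHEN EIGENVALUE BOUNDS CAN REPLACE TAIL CONDITIONS IN ULTRAHIGH-DIMENSIONAL GENERALIZED VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Feature screening for generalized varying-coefficient models is usually justified under tail conditions on the covariates and the response. We ask whether bounds on the sparse eigenvalues of the spline Hessian can take their place. They cannot for the sparsity-restricted quasi-likelihood estimator, nor for any procedure if the number of knots is bounded. They can for a new procedure based on exhaustive search, provided that the bounds hold for knots that are finer, by a power of $n$, than those used for fitting. Assume independent responses with bounded variances and a bi-Lipschitz link. Then, for every such design and every set of sparse spline coefficient functions, the procedure matches the best accuracy attainable under Gaussian errors, up to constant factors in the noise level and the error, and an additive term of order $n^{-1/2}$. For smooth coefficient functions, it selects the active predictors at the optimal squared signal size $\log p/n$ whenever $p\ge n$ and this size dominates the nonparametric error. These results follow from a comparison theorem for arbitrary sets of mean vectors whose distances are shared evenly among $K\ge\log^5n$ subsamples. For such sets, the cost of giving up normality is at most exponential in $\log n/\log K$, and this dependence cannot be improved.

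*Key words and phrases:* Generalized varying-coefficient models, heavy tails, restricted eigenvalues, sure screening.

## 1. Introduction

Fan and Lv (2008) introduced sure screening as a first step in analyzing ultrahigh-dimensional data. Fan, Ma and Dai (2014) developed marginal screening for varying-coefficient models, and Xia, Yang and Li (2016) treated generalized varying-coefficient models (GVCMs). Their guarantees rely on light tails. Building on Xu and Chen (2014), Yang, Yang and Li (2020) proposed sure joint screening (SJS), which maximizes a spline quasi-likelihood over submodels with at most $m$ predictors. Their Remark 2 suggests that the usual tail conditions can be replaced by their Condition (C6), which bounds the eigenvalues of the Hessian on small submodels. Their screening theorem also cites a Condition (C7), which the article does not state.

The suggestion is attractive, because a quasi-likelihood specifies only a mean and a variance. However, it fails for constant coefficients. An orthogonal design has ideal eigenvalues, and yet polynomial tails slow down sparse estimation in the sequence model (Comminges et al. (2021)). For a GVCM, Condition (C6) says more. B-splines are local, so the condition must hold on many disjoint parts of the sample. This study asks whether that additional content makes tail conditions unnecessary.

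Existing results on heavy-tailed regression do not settle the question. Han and Wellner (2019) and Kuchibhotla and Patra (2022) quantified how least squares suffers from heavy tails. Robust methods restore Gaussian rates under further assumptions on the covariates. Sun, Zhou and Fan (2020) used boundedness or moment conditions, and Liu, Li and Caramanis (2019) used fourth moments. Lugosi and Mendelson (2020) used a norm equivalence, and Depersin (2020) used a small-ball condition. Li and Neykov (2026) studied minimax rates for general regression classes with random designs. We allow fixed designs in which every covariate vanishes on almost the whole sample. Moreover, median-of-means arguments take the number of blocks proportional to the complexity of the model, whereas $\log p$ alone may far exceed the number of knots.

Our procedure eliminates candidates by pairwise tests, as in Le Cam (1973) and Birgé (2006), and clips the test statistics, as in Huber (1965). Such a test is unreliable when two mean vectors differ mainly in a few coordinates, so we leave those pairs undecided. The eigenvalue condition forces the remaining list to have much smaller entropy than the original one, and the step can be repeated. The counting argument is related to the sparsity bounds of Nelson and Nguyễn (2013) for restricted isometries.

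This work makes three contributions. (a) For any set of mean vectors whose distances are shared evenly among $K\ge\log^5n$ subsamples, we bound the error under finite variances by the best error under Gaussian noise. We also show that the dependence of this comparison on $K$ is sharp. (b) For GVCMs with a bi-Lipschitz link, we deduce sure screening without tail conditions, when the eigenvalue bounds hold at a resolution polynomially finer than the fitted one. (c) We show that SJS lacks this property, as does every procedure when the number of knots is bounded.

Section 2 presents the procedure and its properties, Section 3 gives the two counterexamples, and Section 4 concludes. The theorems are proved in the Supplementary Material that follows.

## 2. Screening Without Tail Conditions

We regard $(U_i,\mathbf x_i)\in[0,1]\times\mathbb R^p$, for $i=1,\ldots,n$, as fixed, or condition on them. The responses are independent, with
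$$
EY_i=\mu_i(\alpha^*),\qquad \mu_i(\alpha)=g^{-1}\{\mathbf x_i^T\alpha(U_i)\}. \tag{2.1}
$$
Write $\|\cdot\|$ for the Euclidean norm and $\|\alpha\|_2^2=\int_0^1\|\alpha(u)\|^2du$. The active set is $s^*=\{j:\|\alpha_j^*\|_2>0\}$.

Fix a degree $l\ge1$, and let $\mathcal S(d)$ be the space of splines with $d$ equal knot intervals. Let $\mathcal A(d,m)$ consist of all $\alpha\in\mathcal S(d)^p$ with at most $m$ nonzero components. SJS maximizes the quasi-likelihood over $\mathcal A(d_n,m)$.

### 2.1. The proposed elimination procedure

The procedure uses only the geometry of the candidate mean vectors. For $F\subset\{1,\ldots,n\}$, let $w_F$ be the restriction of a vector $w$ to $F$. Given $\Gamma\ge1$, call a set $\mathcal M\subset\mathbb R^n$ *$(K,\Gamma)$-balanced* if there are disjoint sets $F_1,\ldots,F_K$, called folds, such that
$$
\Gamma^{-1}\|\mu-\mu'\|\le\sqrt K\,\|(\mu-\mu')_{F_k}\|\le\Gamma\|\mu-\mu'\| \tag{2.2}
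$$
for all $\mu,\mu'\in\mathcal M$ and all $k$. Within a fold, the difference may be concentrated on a single observation. Call a list $\mathcal L\subset\mathcal M$ *$\lambda$-thin* if
$$
\#\{\mu'\in\mathcal L:\|\mu'-\mu\|\le r\}\le e^{\lambda r^2}\quad\text{for all }\mu\in\mathcal L,\ r\ge0. \tag{2.3}
$$

The inputs are a list $\mathcal L$, a variance bound $\sigma^2$, a bound $R$ on the distance from $EY$ to $\mathcal L$, and a confidence parameter $z\in[1,\log n]$. Put
$$
J=\Big\lceil\frac{10\log n}{\log K}\Big\rceil,\quad K'=\Big\lfloor\frac K{J+1}\Big\rfloor,\quad \phi=\sqrt{\frac{K'}K},\quad \eta=\frac1{8\Gamma^2},\quad B=200\Gamma^4,
$$
$$
y=z+\log J,\qquad \lambda_t=\frac{K^{-t/2}}{B^2J\sigma^2},\qquad r_t=(5B)^t\,\frac{R+\sigma\sqrt y}{\phi}.
$$
Form disjoint groups $G_0,\ldots,G_J$, each a union of $K'$ folds. The algorithm is as follows.

**Step 1.** Set $\mathcal L_0=\{\mu\in\mathcal L:\|(Y-\mu)_{G_0}\|\le R+\sigma n\}$.

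**Step 2.** For $t=0,\ldots,J-1$, perform Steps 2a and 2b with $G=G_{t+1}$.

**Step 2a.** For each pair $\mu,\mu'\in\mathcal L_t$ with $r=\|\mu'-\mu\|\ge Br_t$, put
$$
w=(\mu'-\mu)_G,\qquad k(r)=\lceil10\eta^{-2}(2\lambda_tr^2+y)\rceil,\qquad b=\|w\|^2/k(r).
$$
Obtain $v$ from $w$ by setting to zero its $k(r)$ entries of largest absolute value, breaking ties by index. If $\|v\|<\eta\|w\|$, leave the pair undecided. Otherwise, calculate
$$
T=\sum_{i\in G}\operatorname{clip}_b\Big\{v_i\Big(Y_i-\frac{\mu_i+\mu_i'}2\Big)\Big\},
$$
where $\operatorname{clip}_b$ is the projection onto $[-b,b]$. Eliminate $\mu$ if $T\ge0$, and eliminate $\mu'$ if $T\le0$. All pairs are examined simultaneously.

**Step 2b.** Using a fixed rule, let $\mathcal L_{t+1}$ be a maximal subset of the survivors with pairwise distances greater than $4Br_t$.

**Step 3.** Return an element $\hat\mu$ of $\mathcal L_J$, or of $\mathcal L$ if $\mathcal L_J$ is empty.

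**Remark 1.** Suppose that two survivors differ mainly in $k$ coordinates. Some fold contains only about $k/K'$ of these, and by (2.2), that fold determines the candidate. Survivors therefore have short descriptions. Each round divides the entropy by at least $\sqrt K$, while coarsening the resolution by only a constant factor.

**Theorem 1.** *Let $\mathcal M$ be $(K,\Gamma)$-balanced, with $\log^5n\le K\le n$ and $n\ge n_0(\Gamma)$. Let $\mathcal L\subset\mathcal M$ be $\lambda_0$-thin.*

(a) *For every $Y$ and every $t\le J$, the list $\mathcal L_t$ is $\lambda_t$-thin.*

(b) *Suppose that the $Y_i$ are independent, with variances at most $\sigma^2$, and that $\mathcal L$ has a point within distance $R$ of $EY$. Then, for a constant $C$ depending only on $\Gamma$,*
$$
\Pr\{\|\hat\mu-EY\|\le C^J(R+\sigma\sqrt z)\}\ge1-2e^{-z}. \tag{2.4}
$$

A thin list exists whenever estimation is possible under Gaussian errors. This gives a comparison that requires no convexity, boundedness, or entropy calculation.

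**Theorem 2.** *Let $\mathcal M$, $K$, and $n$ be as in Theorem 1, and let $R>0$. Suppose that some estimator $\tilde\mu$ satisfies*
$$
\Pr(\|\tilde\mu-\mu\|\le R)\ge\frac34\quad\text{when }Y\sim N(\mu,B^2J\sigma^2I_n),\text{ for every }\mu\in\mathcal M.
$$
*Then, for each $z\in[1,\log n]$, there is an estimator with values in $\mathcal M$ that satisfies* (2.4) *whenever $EY\in\mathcal M$ and the $Y_i$ are independent, with variances at most $\sigma^2$.*

If $K$ is at least a fixed power of $n$, then $J$ is bounded, and only constant factors are lost.

### 2.2. Sure screening property

We return to model (2.1) and impose the following conditions. Their constants are fixed and known.

(A1) $\operatorname{Var}(Y_i)\le\sigma^2$ for all $i$, and $0<c_1\le(g^{-1})'\le c_2$.

(A2) $\#s^*\le m$, and each $\alpha_j^*$ has Hölder smoothness $\upsilon\in(1/2,l+1]$, with a common Hölder constant.

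(A3) There are $C_1,C_2>0$ such that, for all $\alpha\in\mathcal A(d_n,2m)$,
$$
C_1\|\alpha\|_2^2\le\frac1n\sum_{i=1}^n\{\mathbf x_i^T\alpha(U_i)\}^2\le C_2\|\alpha\|_2^2.
$$

(A4) The number $d$ of knot intervals used for fitting satisfies $1\le d\le d_nn^{-\delta}$, for some $\delta>0$.

Condition (A1) covers the logit and log links if the true linear predictors lie in a known compact interval. Indeed, $g^{-1}$ can be continued linearly outside that interval without changing the model. Condition (A2) uses the smoothness class of Yang, Yang and Li (2020).

Under (A1), with the canonical variance function, (A3) is their Condition (C6) written in the $L_2$ norm. The one difference is that they consider only submodels containing $s^*$. Their condition with $3m$ in place of $2m$ implies ours. Condition (A4) is new, and it supplies the folds.

Put $e_n^2=m(d/n+d^{-2\upsilon})$. We run the algorithm on mean vectors $\mu(\alpha)$ with $\alpha\in\mathcal A(d,m)$, write $\hat\mu=\mu(\hat\alpha)$, and retain $\hat s=\{j:\hat\alpha_j\ne0\}$.

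**Theorem 3.** *Suppose that* (A1), (A3), *and* (A4) *hold and that $n$ is sufficiently large. The following statements hold with a constant $C$ that depends only on $l$ and the constants in the conditions.*

(a) *Let $\mathcal A$ be any subset of $\mathcal A(d,m)$, and let $\rho>0$. Suppose that, under independent $N(0,C\sigma^2)$ errors, some estimator has $L_2$ error at most $\rho$ with probability at least $3/4$, for every $\alpha^*\in\mathcal A$. Then, for each $z\in[1,\log n]$, some estimator satisfies*
$$
\Pr\{\|\hat\alpha-\alpha^*\|_2\le C(\rho+\sqrt{z/n})\}\ge1-2e^{-z}
$$
*for every $\alpha^*\in\mathcal A$ and all response distributions allowed by* (A1).

(b) *If* (A2) *also holds, the algorithm can be initialized so that, with probability at least $1-2/n$,*
$$
\|\hat\alpha-\alpha^*\|_2^2\le C\Big\{e_n^2+\frac{m\log(np)}n\Big\}.
$$

(c) *If* (A2) *also holds, the algorithm can be initialized so that $\Pr(\hat s=s^*)\ge1-2/n$ whenever*
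$$
\min_{j\in s^*}\|\alpha_j^*\|_2^2\ge C\Big\{e_n^2+\frac{\log(np)}n\Big\}. \tag{2.5}
$$

**Remark 2.** The term $\log p/n$ in (2.5) is needed on every design satisfying (A3), even with Gaussian errors. Let $P_0$ be the null law. Let $P_j$ be the law under which only predictor $j$ is active, with constant coefficient $\Delta$. The Cauchy–Schwarz inequality gives
$$
P_j(j\in\hat s)^2\le P_0(j\in\hat s)\,e^{Cn\Delta^2}.
$$
If $\#\hat s\le m$, the average over $j$ is at most $(m/p)e^{Cn\Delta^2}$. Thus, (2.5) is of optimal order when $p\ge\max(n,m^2)$ and $ne_n^2=O(\log p)$.

For comparison, take the scaling of Yang, Yang and Li (2020): $d_n\asymp n^{1/5}$, minimal signal of order $n^{-\tau_1}$, $m=O(n^{\tau_2})$, and $\log p=O(n^\kappa)$. For $\upsilon\ge2$, choose $d$ to be a power of $n$ with exponent slightly below $1/(2\upsilon+1)$. Part (c) then applies if
$$
\kappa<1-2\tau_1\quad\text{and}\quad 2\tau_1+\tau_2<\frac{2\upsilon}{2\upsilon+1}.
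$$
The first restriction is weaker than their $\kappa<1-2(\tau_1+\tau_2)$. The second is additional, and controls the nonparametric error. If $\upsilon>2$, $m\asymp\#s^*$, and $p\ge n$, part (b) with $d\asymp n^{1/(2\upsilon+1)}$ gives the rate known for Gaussian errors (Klopp and Pensky (2015)).

### 2.3. The number of folds

One might expect logarithmically many folds to suffice in Theorem 2, and the factor $C^J$ to be an artifact of the iteration. The next theorem shows otherwise.

**Theorem 4.** *Let $2\le K\le n^{1/60}$ and $H=\lfloor\log n/(60\log K)\rfloor$. For large $n$, there are a finite $(K,3)$-balanced set $\mathcal M\subset\mathbb R^n$ and a number $\varrho\ge1$ with the following properties.*

(a) *For every $A>0$ and $\mu\in\mathcal M$, if $Y\sim N(\mu,A^2I_n)$, least squares over $\mathcal M$ has error at most $16A\varrho$ with probability $1-o(1)$.*

(b) *For every estimator, there are independent $Y_i$, with variances at most one and $EY\in\mathcal M$, for which its error is at least $2^{H/2-1}\varrho$ with probability $1-o(1)$.*

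Hence, $C^J$ cannot be replaced by $e^{o(J)}$. A comparison with bounded factors holds for all balanced sets if and only if $K$ is at least a fixed power of $n$.

The construction hides a message in layers of codes, in the spirit of the wiretap channel of Wyner (1975). It establishes sharpness under (2.2). We do not claim that a polynomial ratio $d_n/d$ is necessary under the stronger Condition (A3).

## 3. Two Counterexamples

Both examples use the identity link, one active predictor with a constant coefficient $\Delta$, and symmetric errors with $E|\varepsilon_i|^\nu\le1$. The order $\nu\ge2$ is arbitrary and fixed.

**Example 1.** This example shows that SJS needs a tail condition, even under i.i.d. sampling. Let $d_n\asymp n^{1/5}$, $m=\lceil2n^{\tau_2}\rceil$, and $\Delta=n^{-\tau_1}$, where $\tau_1,\tau_2\ge0$ and
$$
\tau_1+\tau_2<\frac12,\qquad 1-2\tau_1<\frac{2(1-\tau_2)}\nu. \tag{3.1}
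$$
Such exponents exist for every $\nu$. Put $p=\lfloor n/(d_n\log^2n)\rfloor$. Independently, draw $U_i$ uniformly from $[0,1]$ and a label $I_i$ uniformly from $\{1,\ldots,p\}$. Set $X_{ij}=\sqrt p\,1\{I_i=j\}$, and let predictor 1 be active.

For each label and knot interval, consider the empirical Gram matrix of the orthonormal polynomials of degree at most $l$ on that interval. Its mean is the identity. Each entry is a sum of independent terms bounded by $C/\log^2n$, and has variance at most $C/\log^2n$. By Bernstein's inequality and a union bound, (A3) holds with $C_1=1/2$ and $C_2=3/2$, with probability tending to one.

Let the errors be i.i.d. and independent of the design, equal to each of $\pm a$ with probability $\pi/2$, and zero otherwise. Take $\pi=m\log n/n$ and $a=\pi^{-1/\nu}$. There are $\{1+o_P(1)\}m\log n$ nonzero errors. The expected number that share a label with another is at most $(m\log n)^2/p=o(m\log n)$. With probability tending to one, label 1 therefore has no nonzero error, and at least $m$ labels have exactly one.

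The predictors have disjoint supports, so SJS retains the $m$ that individually give the largest reductions in the residual sum of squares. Predictor 1 gives at most $3n\Delta^2/2$.

For a label $j$ with one nonzero error, let $f$ be the sum of the B-splines that are nonzero on the knot interval of that observation. Then $f=1$ at that observation, and (A3) gives $\sum_{I_i=j}f(U_i)^2\le C\log^2n$. Predictor $j$ thus gives a reduction of at least $a^2/(C\log^2n)$. By (3.1), this exceeds $3n\Delta^2/2$ for large $n$, and SJS misses the active predictor with probability tending to one.

For instance, with $m=2$ and $\nu=2$, SJS fails for every $\tau_1\in(0,1/2)$. On the same data, Theorem 3 gives exact selection for every $\tau_1<2/5$.

**Example 2.** This example shows that no procedure attains the Gaussian threshold if $d_n$ is fixed. Choose $l+1$ distinct interior points in each knot interval, giving $h=(l+1)d_n$ points in all. Take $p=\lfloor n/h\rfloor$ copies of these points. Let $X_j=\sqrt p$ on copy $j$, and $X_j=0$ elsewhere. Then (A3) holds for every $m$.

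Let $m\le\sqrt n$, and define $\pi$ by $(\pi/2)^h=(m/p)^{1/2}$. Put $a=\pi^{-1/\nu}$ and $\Delta=a/\sqrt p$. Give the inactive copies errors of the form used in Example 1, and give the active copy zero errors. All responses in the active copy equal $a$. The same is true in $\{1+o_P(1)\}\sqrt{mp}$ inactive copies.

Under a uniform prior, the posterior distribution of the active index is uniform on these copies. Any list of size $m$ therefore contains it with probability $o(1)$. Yet $n\Delta^2\ge cn^{1/(2\nu h)}$, whereas $n\Delta^2\ge C\log n$ would suffice under Gaussian errors.

## 4. Conclusion

Eigenvalue bounds for a spline design hold locally, and so they divide the sample into folds with comparable geometry. With polynomially many folds, this is enough to recover Gaussian accuracy under a variance bound alone, although maximizing the quasi-likelihood does not do so.

Our procedure searches exponentially large lists and uses the constants in the conditions, so its role is to establish what is statistically possible. We have not determined whether the factor $m$ in the nonparametric part of (2.5) is necessary.

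## Supplementary Material

### S1. Proof of Theorem 1

For $n\ge n_0(\Gamma)$, we have $J\le\log n$ and $\phi^2\ge1/(3J)$. Because $K\ge\log^5n$, we may also assume that
$$
n\ge\max\Big(\frac5\eta,\frac{4\Gamma}\phi\Big),\qquad 44\eta^{-2}y\le K',\qquad \frac{427\eta^{-2}\log n}{K'}\le K^{-1/2}. \tag{S.1}
$$
We use throughout that
$$
k(r)\le20\eta^{-2}\lambda_tr^2+11\eta^{-2}y. \tag{S.2}
$$
By (2.2), differences of points of $\mathcal M$ satisfy
$$
\Gamma^{-1}\phi\|\mu-\mu'\|\le\|(\mu-\mu')_{G_t}\|\le\Gamma\phi\|\mu-\mu'\|.
$$
In particular,
$$
\operatorname{diam}\mathcal L_0\le2\Gamma(R+\sigma n)/\phi. \tag{S.3}
$$
Being thin and bounded, $\mathcal L_0$ is finite.

*Part (a).* The claim holds for $t=0$. In round $t$, fix a survivor $\mu$ and a radius $r\ge2Br_t$, and put $s=\lfloor2k(r)/K'\rfloor$. We first show that the survivors within distance $r$ of $\mu$ are covered by at most $n^{4s}$ balls of radius $r/2$, centered at survivors.

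Consider a survivor $\mu'$ with $r/2<\|\mu'-\mu\|\le r$. The pair was left undecided. Hence at most $k(r)$ entries were deleted from $w$, and $\|v\|<\eta\Gamma\phi r$. Averaging over the $K'$ folds in $G$ gives a fold $F$ for which
$$
\frac{\#\{\text{deleted entries in }F\}}{k(r)}+\frac{\|v_F\|^2}{(\eta\Gamma\phi r)^2}\le\frac2{K'}.
$$
The vector $\zeta=\sqrt K\,w_F/(\Gamma r)$ has norm at most one. By the last display, it is within $\sqrt2\eta$ of a vector in the unit ball with at most $s$ nonzero entries.

If $s=0$, then (2.2) gives $\|\mu'-\mu\|\le\sqrt2\eta\Gamma^2r<r/2$. Thus no such $\mu'$ exists, and one ball suffices.

If $s\ge1$, the $s$-sparse vectors in the unit ball of $\mathbb R^F$ have an $\eta/2$-net of size at most $(5n/\eta)^s$. Label $\mu'$ by $F$ and by a net point within $2\eta$ of $\zeta$. By (2.2), two survivors with the same label are at distance at most $4\eta\Gamma^2r=r/2$. Including the ball centered at $\mu$, we need at most $1+K'(5n/\eta)^s\le n^{4s}$ balls.

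Next, $\lfloor a+1/2\rfloor\le2a$ for $a\ge0$, so (S.1) and (S.2) give $s\le80\eta^{-2}\lambda_tr^2/K'$. Apply the covering at radii $r,r/2,\ldots$, until the radius falls below $2Br_t$. The logarithm of the resulting number of balls is at most
$$
\frac43\cdot\frac{320\eta^{-2}\lambda_tr^2\log n}{K'}\le\lambda_{t+1}r^2.
$$
A ball of radius less than $2Br_t$ contains at most one point of $\mathcal L_{t+1}$. This proves (2.3) for all radii.

*Part (b).* Fix $\mu^o\in\mathcal L$ with $\|\mu^o-EY\|\le R$, and write $\varepsilon=Y-EY$. By Markov's inequality, $\mu^o\in\mathcal L_0$ with probability at least $1-1/n$.

Condition on the responses in $G_0,\ldots,G_t$, and suppose that some $\mu\in\mathcal L_t$ has $\|\mu-\mu^o\|\le r_t$. We bound the probability that $\mu$ is eliminated.

Consider a test against a point $\mu'$ at distance $r\ge Br_t$, and put $h=(EY-\mu)_G$. Because $B\eta=25\Gamma^2$,
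$$
\|h\|\le R+\Gamma\phi r_t\le2\Gamma\phi r_t,\qquad \|v\|\ge\frac{\eta\phi r}\Gamma\ge25\Gamma\phi r_t.
$$
Thus $\|h\|\le\|v\|/8$. Moreover, $\sigma^2\lambda_t\le3\phi^2/B^2$ and $\sigma^2y\le\phi^2r^2/B^2$. By (S.2),
$$
\sigma^2k(r)\le\frac{71\phi^2r^2}{(B\eta)^2}\le\frac{\|w\|^2}8,
$$
so $b\ge8\sigma^2$. The definition of $v$ also gives $v_i^2\le b$.

With $\xi_i=v_i(\varepsilon_i+h_i)$, the $i$th term of $T$ is
$$
\operatorname{clip}_b\Big(\xi_i-\frac{v_i^2}2\Big)\le\xi_i-\frac{v_i^2}2+\Big(|\xi_i|-\frac b2\Big)_+\le\xi_i-\frac{v_i^2}2+\frac{\xi_i^2}{2b}.
$$
Consequently,
$$
ET\le\|v\|\|h\|-\frac{\|v\|^2}2+\frac{\sigma^2\|v\|^2}{2b}+\frac{\|h\|^2}2\le-\frac{\|v\|^2}4.
$$
The terms are independent and lie within $2b$ of their means. Clipping is a contraction, so $\operatorname{Var}(T)\le\sigma^2\|v\|^2\le b\|v\|^2/8$. Bernstein's inequality yields
$$
\Pr(T\ge0)\le\exp\Big(-\frac{\|v\|^2}{10b}\Big)\le\exp\Big\{-\frac{\eta^2k(r)}{10}\Big\}\le e^{-2\lambda_tr^2-y}.
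$$

Order $\mathcal L_t$ by distance from $\mu$, with $\mu$ first. By part (a), the distance $r$ of the $i$th point satisfies $e^{\lambda_tr^2}\ge i$. The probability that $\mu$ is eliminated is therefore at most $e^{-y}\sum_{i\ge2}i^{-2}\le e^{-y}$. If $\mu$ survives, $\mathcal L_{t+1}$ has a point within $(4B+1)r_t\le r_{t+1}$ of $\mu^o$.

It follows that $\mathcal L_J$ has a point within $r_J$ of $\mu^o$, with probability at least $1-1/n-Je^{-y}\ge1-2e^{-z}$.

If $R\le\sigma n$, then (S.3) is at most $\sigma n^2$, while $\lambda_J\le\sigma^{-2}n^{-5}$. Part (a) gives $\#\mathcal L_J\le e^{1/n}<2$, so that point is $\hat\mu$. If $R>\sigma n$, then (S.3) is itself at most $r_J$. In either case,
$$
\|\hat\mu-EY\|\le R+r_J\le C^J(R+\sigma\sqrt z).\qquad\square
$$

### S2. Proof of Theorem 2

Let $\mathcal L$ be a maximal subset of $\mathcal M$ with pairwise distances greater than $2R$. The events $D_\mu=\{\|\tilde\mu-\mu\|\le R\}$, for $\mu\in\mathcal L$, are disjoint. Let $P_\mu$ denote $N(\mu,\lambda_0^{-1}I_n)$. For $\mu,\mu'\in\mathcal L$, the Cauchy–Schwarz inequality gives
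$$
\frac9{16}\le P_{\mu'}(D_{\mu'})^2\le P_\mu(D_{\mu'})\,e^{\lambda_0\|\mu'-\mu\|^2}.
$$
Suppose that $N\ge2$ points of $\mathcal L$ lie within distance $r$ of $\mu$. Because $\sum_{\mu'\ne\mu}P_\mu(D_{\mu'})\le1/4$, we obtain
$$
N\le2(N-1)\le\tfrac89e^{\lambda_0r^2}.
$$
Hence $\mathcal L$ is $\lambda_0$-thin. Apply Theorem 1 with $2R$ in place of $R$, and enlarge $C$. $\square$

### S3. Proof of Theorem 3

For an interval $E\subset[0,1]$, write $Q_E(\alpha)=n^{-1}\sum_{U_i\in E}\{\mathbf x_i^T\alpha(U_i)\}^2$. All vectors and vector functions in this proof have at most $2m$ nonzero components.

*Local bounds.* Let $f$ be the sum of the B-splines in $\mathcal S(d_n)$ that are nonzero somewhere on $E$. Then $0\le f\le1$, $f=1$ on $E$, and the support of $f$ has length at most $|E|+2(l+1)/d_n$. For a constant vector $a$, applying (A3) to $af$ gives $Q_E(a)\le C(|E|+d_n^{-1})\|a\|^2$.

A vector polynomial $P$ of degree at most $l$ can be written as $\sum_{k=0}^la_k\tau^k$. Here, $\tau\in[0,1]$ is the affine coordinate on $E$, and $\|a_k\|\le C\sup_E\|P\|$. Therefore,
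$$
Q_E(P)\le C(|E|+d_n^{-1})\sup_E\|P\|^2. \tag{S.4}
$$
Call the interior of a union of $l+1$ consecutive knot intervals of $\mathcal S(d_n)$ a window. If $\psi$ is the B-spline whose support is the closure of a window $W$, then (A3) gives
$$
Q_W(a)\ge Q_W(a\psi)\ge c\|a\|^2/d_n. \tag{S.5}
$$

*Construction of the folds.* Divide each knot interval of $\mathcal S(d)$ into $2l+1$ equal parts. Each of the $l+1$ odd-numbered parts contains
$$
K=\Big\lfloor\frac{d_n}{(l+2)(2l+1)d}\Big\rfloor
$$
disjoint windows. Let $F_k$ consist of the observations whose $U_i$ lies in the $k$th window of one of these parts.

Take $\gamma\in\mathcal A(d,2m)$ and a knot interval $E$ of $\mathcal S(d)$. Put $M_E=\sup_E\|\gamma\|$, so that $M_E^2\asymp d\int_E\|\gamma\|^2$. By (S.4), every window $W\subset E$ has $Q_W(\gamma)\le CM_E^2/d_n$.

The midpoints of the $l+1$ windows of $F_k$ in $E$ are at least $|E|/(2l+1)$ apart. By Lagrange interpolation, one of them, $u_0$, has $\|\gamma(u_0)\|\ge cM_E$. On its window $W$, we have $\|\gamma-\gamma(u_0)\|\le CM_Ed/d_n$. Thus (S.4) and (S.5) give
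$$
Q_W(\gamma)^{1/2}\ge(c-Cd/d_n)\,M_E\,d_n^{-1/2}.
$$
Sum over $E$, and use (A4). For large $n$ and every $k$,
$$
\sum_{i\in F_k}\{\mathbf x_i^T\gamma(U_i)\}^2\asymp\frac nK\|\gamma\|_2^2.
$$
Summing over the folds gives $Q_{[0,1]}(\gamma)\ge c\|\gamma\|_2^2$, and (S.4) gives the matching upper bound. By (A1), the set $\mu(\mathcal A(d,m))$ is therefore $(K,\Gamma)$-balanced for a fixed $\Gamma$, and
$$
\|\mu(\alpha)-\mu(\alpha')\|\asymp\sqrt n\,\|\alpha-\alpha'\|_2\quad\text{on }\mathcal A(d,m). \tag{S.6}
$$
The folds are nonempty, so $cn^\delta\le K\le n$, and $J$ is bounded. Subsets of a balanced set are balanced. Part (a) now follows from Theorem 2 and (S.6).

*Approximation.* A function of Hölder smoothness $\upsilon\le l+1$ is within $CD^{-\upsilon}$ of $\mathcal S(D)$ in the supremum norm (de Boor (1978), Chapter XII). Hence, for $k\ge0$, there is $\alpha^{(k)}\in\mathcal A(2^kd,m)$, with support in $s^*$, such that
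$$
\sup_u\|\alpha^{(k)}(u)-\alpha^*(u)\|\le C\sqrt m\,(2^kd)^{-\upsilon}.
$$
The difference $\alpha^{(k+1)}-\alpha^{(k)}$ is a polynomial on each of $2^{k+1}d$ intervals $E$, and each has $|E|+d_n^{-1}\le2/d$. By (S.4),
$$
Q_{[0,1]}(\alpha^{(k+1)}-\alpha^{(k)})^{1/2}\le C\sqrt m\,d^{-\upsilon}\,2^{k(1/2-\upsilon)}.
$$
This is summable because $\upsilon>1/2$. Thus, with $\alpha^o=\alpha^{(0)}$,
$$
\|\mu(\alpha^o)-EY\|^2\le Cnm\,d^{-2\upsilon}. \tag{S.7}
$$

*Part (b).* Let $\mathcal L$ be a maximal subset of $\mu(\mathcal A(d,m))$ with pairwise distances greater than $R$. By (S.6) and a volume comparison, a ball of radius $r\ge R$ contains at most
$$
(Cr/R)^{m(d+l)}\le\exp(C'md\,r^2/R^2) \tag{S.8}
$$
points of $\mathcal L$ with a given support. There are at most $(p+1)^m$ supports. A ball of radius $r<R$ centered in $\mathcal L$ contains one point.

Because $\lambda_0$ is bounded away from zero, $\mathcal L$ is $\lambda_0$-thin if $R^2$ is a sufficiently large multiple of $ne_n^2+m\log(np)$. By (S.7), it then has a point within $2R$ of $EY$. Theorem 1 with $z=\log n$, together with (S.6), gives $\sqrt n\|\hat\alpha-\alpha^o\|_2\le CR$. Finally, $\|\alpha^o-\alpha^*\|_2\le Ce_n$.

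*Part (c).* Let $\Delta^2$ be the right side of (2.5). Let $\mathcal A_\Delta$ consist of those $\alpha\in\mathcal A(d,m)$ whose nonzero components all have $L_2$ norm at least $\Delta/2$. If the constant in (2.5) is large, then $\alpha^o$ lies in $\mathcal A_\Delta$ and has support $s^*$.

Construct $\mathcal L$ as before from $\mu(\mathcal A_\Delta)$, now taking $R^2$ to be a sufficiently large multiple of $ne_n^2$. If two candidates are within distance $r$, their supports differ in at most $Cr^2/(n\Delta^2)$ indices, by (S.6). By (S.8), a ball of radius $r\ge R$ centered in $\mathcal L$ therefore contains at most
$$
\exp\Big\{\frac{Cr^2\log(p+1)}{n\Delta^2}+\frac{C'md\,r^2}{R^2}\Big\}\le e^{\lambda_0r^2}
$$
points of $\mathcal L$. Theorem 1 gives
$$
\|\hat\alpha-\alpha^o\|_2\le C\big(e_n+\sqrt{\log n/n}\big)
$$
with probability at least $1-2/n$. The constant here does not depend on the one in (2.5). Enlarging the latter makes the bound smaller than $\Delta/2$. Two elements of $\mathcal A_\Delta$ this close have the same support. $\square$

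### S4. Proof of Theorem 4

*The set.* Let $\mathbb F$ be a finite field whose size $N$ is a power of two in $(n^{1/3}/2,n^{1/3}]$. Consider the complete $K$-ary tree with depths $0,\ldots,H+1$. Note that $H\ge1$ and $K^H\le n^{1/60}$.

At each depth $i\le H$, identify the $K^i$ nodes with distinct elements of $\mathbb F$. Label them by the values of a polynomial of degree less than $\lceil K^i/2\rceil$, and call the resulting word $c_i$ (Reed and Solomon (1960)). Two different words disagree on at least half of the nodes. If $c_i$ and $c_i'$ are independent and uniformly distributed words, then, for any set $I$ of nodes at depth $i$,
$$
\Pr(c_i=c_i'\text{ on }I)=N^{-\min(\#I,\lceil K^i/2\rceil)}\le N^{-\#I/2}. \tag{S.9}
$$
Put
$$
\varrho^2=\frac{K^H\log N}8,\qquad V_i=2^{H+1-i}\varrho^2,\qquad b_i^2=\frac{V_i}{K^i}.
$$

Give each node at depth $1\le i\le H$ a block of coordinates indexed by $\mathbb F^2$. Mark the coordinate given by its parent's label and its own label. Give each leaf a block indexed by $\mathbb F$, and mark its parent's label. The mean is $b_i$ at marked coordinates of depth $i$, and zero elsewhere. This uses at most $2K^{H+1}N^2\le n$ coordinates, and the remaining ones have mean zero.

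Let $\mathcal M$ be the set of mean vectors obtained from all $(c_0,\ldots,c_H)$. Assign the block of each $k$th child to the fold $F_k$.

*Balance.* Suppose that two labelings first differ at depth $i$. Each fold has $K^{j-1}$ blocks at depth $j\ge1$, and each such block contributes at most $2b_j^2$ to the squared distance. The squared distance on a fold is thus at most $(2/K)\sum_{j\ge i}V_j\le4V_i/K$.

At least $K^i/2$ nodes at depth $i$ have different labels, and each has a child in every fold. The squared distance on a fold is thus at least $K^ib_{i+1}^2=V_i/(2K)$. Hence $\mathcal M$ is $(K,3)$-balanced. Taking $i=0$ shows that mean vectors with different root labels are at distance at least $2^{H/2}\varrho$.

*Part (a).* We have $\log\#\mathcal M\le2K^H\log N=16\varrho^2$. Least squares prefers a given point at distance $r$ to the true mean with probability at most $\exp\{-r^2/(8A^2)\}$. Its error therefore exceeds $16A\varrho$ with probability at most $e^{-16\varrho^2}=o(1)$.

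*Part (b).* At depths $1\le i\le H$, let each response be $b_i(Z-\pi)/(1-\pi)$, where $\pi=N^{-1/8}$. Take $Z=1$ at marked coordinates and independent Bernoulli$(\pi)$ variables elsewhere. At the leaves, use standard normal errors, and at unused coordinates, zero errors. The means are as specified. The variances are at most one for large $n$, because $b_i^2\le(2K)^H\log N\le n^{1/30}\log n$ and $\pi\le2n^{-1/24}$.

Draw $c_0,\ldots,c_H$ independently and uniformly. Call the responses at depth $i$ the $i$th layer, and include the leaves in layer $H$. The law of layer $i$ depends only on $(c_{i-1},c_i)$. Let $P_i^0$ be its law when no coordinate is marked.

Fix $c_{i-1}$, and let $L_c$ be the likelihood ratio of layer $i$ with respect to $P_i^0$ when $c_i=c$. In $E_{P_i^0}(L_cL_{c'})$, a node at which $c$ and $c'$ disagree contributes a factor of one. A node at which they agree contributes $\pi^{-1}=N^{1/8}$. In layer $H$, its leaves contribute a further factor $\exp(Kb_{H+1}^2)=N^{1/8}$.

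Let $S$ be the number of agreements between two independent words. By (S.9), the chi-squared divergence of the mixture over $c_i$ from $P_i^0$ satisfies
$$
1+\chi^2\le EN^{S/4}\le\sum_IN^{\#I/4}N^{-\#I/2}=(1+N^{-1/4})^{K^i}\le1+Cn^{-1/15}.
$$
The total variation distance is therefore at most $Cn^{-1/30}$, for every $c_{i-1}$.

The word $c_H$ affects only layer $H$. Replacing that layer by an independent draw from $P_H^0$ thus changes the joint law of $(c_0,Y)$ by at most $Cn^{-1/30}$. After this replacement, $c_{H-1}$ affects only layer $H-1$, and we repeat the argument. After $H$ replacements, $Y$ is independent of $c_0$.

Any rule therefore identifies the root label with probability at most $1/N+CHn^{-1/30}=o(1)$. An estimate with error less than $2^{H/2-1}\varrho$ would identify it. This proves the bound on average over $\mathcal M$, and hence for some element of $\mathcal M$. $\square$
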